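# SieveRank: Boosting Retrieval Measures at the Optimal Rate for Any List Length

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the training accuracy that boosting can guarantee in terms of measures such as MAP and NDCG. The bound of Xu and Li for AdaRank contains correction terms that the weak learner does not control, and it never exceeds $1-1/e$. Bounds obtained through document pairs do tend to 1, but they deteriorate as the lists grow. We give an algorithm, called SieveRank, whose bound has neither defect. It places weights on sub-lists of the training lists. If each of $T$ weak rankers beats a random ordering of these sub-lists by $\gamma$ in the chosen measure, the training accuracy is at least $1-256e^{-c\gamma^2T}$. The constant $c>0$ is absolute: it does not depend on the list length, the number of relevant documents, the number of grades, or the cutoff. We prove that this rate is optimal up to constants. We also prove that no such bound is possible with weights on whole lists only, with weights on pairs only, or with a linear combination of the weak rankers' scores.

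**Categories and Subject Descriptors:** H.3.3 [Information Search and Retrieval]: Retrieval models

**General Terms:** Algorithms, Theory

**Keywords:** Learning to rank, Boosting, Performance measures, Lower bounds

## 1. INTRODUCTION

In learning to rank, a model is trained on queries with judged documents and is assessed by a measure $E$ such as MAP (Mean Average Precision) or NDCG (Normalized Discounted Cumulative Gain). Boosting builds the model from many weak rankers. One would like a guarantee of the kind known for AdaBoost [10]: weak rankers that are slightly better than chance in $E$ should yield a model that is nearly perfect in $E$.

Xu and Li [19] proposed AdaRank for this purpose. They showed that after $T$ rounds its mean training accuracy is at least

$$1-\prod_{t=1}^T e^{-\delta^t_{\min}}\sqrt{1-\varphi(t)^2}. \tag{1}$$

Here $\varphi(t)$ is the weighted performance of the $t$-th weak ranker, and $\delta^t_{\min}$ records the failure of $E$ to be additive when that ranker joins the model. The bound has two limitations. The terms $\delta^t_{\min}$ are defined through the accuracy of the combined model, which is the quantity to be bounded. Moreover, the proof in [19] shows that the product is at least the mean of $e^{-E}$ over the queries, so (1) is never larger than $1-1/e$.

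A bound that tends to 1 can be obtained by boosting on document pairs [9] and bounding $1-E$ through the misordered pairs [5]. For lists of length $n$ and an advantage $\gamma$ over chance, this route takes $O(\gamma^{-2}\log(n/\eta))$ rounds to reach accuracy $1-\eta$.

We remove both the correction terms and the dependence on $n$. Our algorithm, SieveRank, reaches accuracy $1-\eta$ in $O(\gamma^{-2}\log(1/\eta))$ rounds, the same order as in binary classification. This holds for MAP, for NDCG with any grades and any cutoff, for MRR (Mean Reciprocal Rank), and for WTA (Winner Takes All). As in AdaRank, the weak learner is asked to do well in a weighted average of $E$. The weights, however, are on sub-lists, and the combination is not linear. We prove that both changes are necessary and that the number of rounds is optimal. We also show that every pair-wise booster needs $\Omega(\gamma^{-2}\log n)$ rounds.

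Section 2 reviews earlier work. Section 3 presents the algorithm and its bound, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the appendix.

## 2. RELATED WORK

### 2.1 Information Retrieval

Xu et al. [20] placed AdaRank in a general scheme of upper bounds on retrieval losses. Later boosting methods optimize relaxations of the measures or use gradients derived from them [11, 16, 18]. We know of no convergence bound for these methods that depends only on the weak rankers' advantage in the measure. Chen et al. [5] relate MAP and NDCG to pair-wise and list-wise losses. Chaudhuri and Tewari [4] bound cumulative NDCG and average precision losses for perceptron-like methods under a separability assumption. Repeated re-ranking of the top of a list, which our algorithm also performs, appears in the nested rankers of Matveeva et al. [13].

### 2.2 Machine Learning

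For binary classification, Freund [8] showed that the order $\gamma^{-2}\log(1/\eta)$ is sufficient and necessary. Mukherjee and Schapire [14] developed a multiclass theory, with error bounds that grow with the number of labels. Bressan et al. [2] identified the thresholds at which a general cost can be boosted, and Theorem 2(c) below is an instance of their obstruction. Qian and Ge [15] boost vector-valued predictors by median aggregation, assuming that more than half of the weight is predicted accurately.

The closest work is that of Brukhim, Daniely, Mansour, and Moran [3]. They ask a multiclass learner to beat random guessing on lists of candidate labels, and they shrink those lists recursively. Their number of calls is independent of the number of labels and is of order $\gamma^{-3}$ up to logarithmic factors. Their setting corresponds to WTA with one relevant document. Our use of sub-lists and our first phase follow their ideas. We go further by reaching the order $\gamma^{-2}$ and by handling an unknown number of relevant documents, graded labels, and the slowly decaying discount of NDCG.

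We also borrow systematic sampling [12], capping of weights [17], and ordering by the outcomes of pair-wise comparisons [1, 6].

## 3. OUR METHOD: SIEVERANK

### 3.1 General Framework

The training set has queries $q_1,\dots,q_m$. Query $q_i$ has a list of documents and a list $\mathbf y_i$ of non-negative integer grades, not all zero. A ranking $\pi$ gives document $d$ the position $\pi(d)$. A weak ranker is a scoring function. It orders any set of documents of a query by decreasing score, with ties broken by document index.

For a given query, let $g_j$ be the $j$-th largest grade, counted with multiplicity. Call a document *$j$-good* if its grade is at least $g_j$. The *deficit* of $\pi$ at depth $j$ is

$$\Delta_\pi(j)=1-\frac{\#\{j\text{-good documents in the first } j \text{ positions}\}}{j}.$$

We call a measure $E(\pi,\mathbf y)\in[0,1]$ *admissible* if it has the following two properties.

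**(E1)** For each $\mathbf y$ there is a probability distribution $\nu_{\mathbf y}$ on depths such that $1-E(\pi,\mathbf y)\le 2\sum_j\nu_{\mathbf y}(j)\Delta_\pi(j)$ for all $\pi$.

**(E2)** If a list has just one relevant document, placed at position $p$, then $E=D(p)$. The function $D$ is non-increasing, $D(1)=1$, and $0\le D(p)\le1/\log_2(1+p)$.

**LEMMA 1.** *Average precision, reciprocal rank, and WTA are admissible for binary labels. NDCG is admissible for any grades, with or without a cutoff.*

A *probe* is a sub-list of one query, made of a document $a$ and one or more documents of lower grade. In the probe, $a$ is labeled relevant and the others irrelevant. For binary data these are the original labels. A random ordering of a probe of length $v$ has expected performance $\bar D_v=\frac1v\sum_{p\le v}D(p)$.

In round $t$ the booster submits a distribution $P_t$ on probes and receives a weak ranker $h_t$. The *edge* of $h_t$ is its weighted performance minus that of a random ordering:

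$$\gamma_t=\mathbb E_{P_t}\big[D(\text{position of } a \text{ in the probe under } h_t)-\bar D_{\text{length of the probe}}\big]. \tag{2}$$

### 3.2 Algorithm

SieveRank is shown in Figure 1. It consists of runs, each with a precision $\eta=2^{-L}$ and a guess $\theta$ of the edge.

> **Input:** the training set, $E$, and $T$.
>
> Set $L=16$ and $\theta=1/4$. Let $f$ rank documents by index.
>
> **Repeat** until $f$ has training accuracy 1 or round $T+1$ is requested:
>
> - Start a run with parameters $(L,\theta)$: **Cover**, then **Sieve**, then **Order**.
> - As soon as an edge is below $\theta$, abandon the run and halve $\theta$.
> - If the run is completed, replace $f$ by its model and double $L$.
>
> **Output:** $f_T=f$.

**Figure 1: The SieveRank algorithm.**

A run keeps track of *tokens*. There is one token $(i,j)$ for each query $i$ and depth $j$. Put

$$\nu(i,j)=\frac{\nu_{\mathbf y_i}(j)}m,\qquad \omega(i,j)=\sum_{j'\ge j}\frac{\nu(i,j')}{j'}.$$

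Both $\nu$ and $\omega$ sum to 1, and $\omega(i,j)$ is the *weight* of the token. Some tokens are dropped during the run, and the others are *live*.

The run maintains a ranking $r$ of each list. We say that $r$ has *stretch* $M$ if the live tokens sit on distinct documents, with token $(i,j)$ on a $j$-good document of $q_i$ at position at most $Mj$. Cover obtains a stretch that is independent of the list length. Sieve reduces it to $\eta^{-12}$, and Order turns this into high accuracy.

**Cover.** Let $a_{i1},a_{i2},\dots$ be the documents of $q_i$ in order of decreasing grade. Set $K=\lceil2^{2/\theta}\rceil$ and $T_1=\lceil2L/\theta\rceil$. A ranking *covers* token $(i,j)$ if fewer than $K$ documents of lower grade precede $a_{ij}$.

Start a collection of rankings with the index order. In each round, submit the following distribution: choose a token not yet covered, with probability proportional to $\omega$, and form the probe of $a_{ij}$ and all documents of lower grade. Add the returned ranker to the collection. Stop after $T_1$ rounds, or earlier if no uncovered weight remains.

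Drop the uncovered tokens. Let $r$ sort the documents by their best position in the collection, and let $M$ be the least power of two with $M\ge2(T_1+1)K$. In increasing order of $j$, put each live token on the first unoccupied $j$-good document of $r$.

**Sieve.** While $M\ge\eta^{-12}$, set $\ell=\lfloor(\log_2M)/12\rfloor$, $u=2^\ell$, and $s=u^4$, and make a *pass* of three steps.

*Step 1: grouping.* Divide the positions of $r$ into blocks $\{N,\dots,2N-1\}$ for $N=1,2,4,\dots$. Shuffle each block with $N\ge s$ uniformly at random and cut it into groups of $s$ positions. The first position of a group in the shuffled order is its *leader*. All queries use the same groups, and positions beyond the end of a list are empty.

A live token $(i,j)$ is *near* if its position is at most $Mj/u$. Otherwise, let $N$ be the size of its block. The token is *sparse* if the block holds at most $N/u^5$ documents that are $j$-good, and *dense* if it holds more. Drop a token in any of these cases:

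- it sits on a leader;
- it is sparse, and its group holds another $j$-good document;
- it is dense, and fewer than $j$ leaders of its block hold $j$-good documents.

If the weight so dropped exceeds $4/u$, undo the step and shuffle again.

*Step 2: shortlisting.* A group with at most $u$ documents shortlists them all. Every other group keeps numbers $x_d\in(0,1]$, one per document, which are initially equal and always sum to $u$. These numbers define a random subset $S$ of the group. Lay half-open intervals of lengths $x_d$ end to end in $[0,u)$, draw $U$ uniformly from $[0,1)$, and take the documents whose intervals meet $U+\mathbb Z$. Then $|S|=u$ and $\Pr[d\in S]=x_d$.

Call the live sparse tokens in these groups *active*. For an active token on document $a$, put $w=1/x_a-x_a$. Let $W=\sum\omega w$, summed over active tokens. While $W\ge u$, perform the following round.

1. Submit the distribution that chooses an active token with probability $\omega w/W$ and draws $S$ from its group, conditioned on $a\in S$. This is a probe, because $a$ is the only $j$-good document of the group.
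2. On $\{1,\dots,u\}$ define $F_1=\min(D,\tau)/\tau$ and $F_2=D-\min(D,\tau)$, where $\tau=2/\ell$. Let $\varepsilon_1,\varepsilon_2$ be the edges (2) of the returned ranker with $F_1,F_2$ in place of $D$. If $\varepsilon_1\ge\theta\ell/4$, set $(F,\varepsilon,b)=(F_1,\varepsilon_1,1)$. Otherwise set $(F,\varepsilon,b)=(F_2,\varepsilon_2,\ell^{-2})$. Put $\alpha=\varepsilon/(4(\varepsilon+2b))$, and let $\bar F$ be the mean of $F$.
3. In every group with more than $u$ documents, whether or not it holds a token, compute
$$z_d=\mathbb E\big[F(\text{position of } d \text{ in } S)-\bar F\mid d\in S\big],\qquad x'_d=x_d(1+\alpha z_d).$$
Replace $x_d$ by $\min(1,\rho x'_d)$, with the least $\rho\ge1$ that makes the sum equal to $u$.

When $W<u$, each of these groups shortlists its documents with $x_d\ge u^{-2}$. Drop the sparse tokens whose documents are not shortlisted.

*Step 3: merging.* List the leaders' documents and the shortlisted documents in the order of $r$. Take entries alternately from $r$ and from this list, and then delete repeated occurrences. The result is the new $r$. In increasing order of $j$, move each live dense token to an unoccupied $j$-good leader of its old block. Replace $M$ by $8M/u$.

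**Order.** Set $M=\eta^{-12}$. For each $(i,j)$, add mass $\nu(i,j)/(Mj)^2$ to every pair of documents of $q_i$ that have different grades and lie in the first $Mj$ positions of $r$. Each such pair is a probe.

Unless the total mass is zero, perform $T_3=\lceil14L/\theta^2\rceil$ rounds. In each round, weight a pair in proportion to its mass times $\big(\frac{1-2\theta}{1+2\theta}\big)^{\sigma/2}$. Here $\sigma$ is the number of earlier rankers of this phase that ordered the pair correctly, minus the number that did not.

Say that $d$ *defeats* $d'$ if a strict majority of the rankers of this phase put $d$ before $d'$. The final ranking is filled from the top. At position $p$, the *window* consists of the unplaced documents with $r(d)\le Mp$. Place a document of the window that is defeated by the fewest members of the window.

Labels and tokens serve only to choose the distributions, the groups, the stopping times, and the pairs $(F,\alpha)$. Once these choices are stored, the same steps rank any new query from the weak rankers' scores alone.

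### 3.3 Theoretical Analysis

Our main result is the following replacement for (1). We write $\pi(q_i,f_T)$ for the ranking that $f_T$ gives to query $q_i$.

**THEOREM 1.** *There is an absolute constant $c>0$ with the following property. For every admissible measure $E$, every training set, and every weak learner, the output of SieveRank satisfies*

$$\frac1m\sum_{i=1}^mE(\pi(q_i,f_T),\mathbf y_i)\ \ge\ 1-256\,e^{-c\gamma^2T},$$

*where $\gamma=\max\{0,\min_t\gamma_t\}$.*

The proof is in Appendix B. The main difficulty is the logarithmic discount. An edge of $\gamma$ in NDCG locates a relevant document only among about $2^{1/\gamma}$ candidates, and pair-wise boosting would need about $\gamma^{-3}$ rounds to search them. A pass of Sieve removes $\ell-3$ bits of stretch in $O(\ell/\gamma+1/(\gamma^2\ell))$ rounds. Since $\ell$ decreases geometrically, the passes together cost only $O(\gamma^{-2})$ rounds at constant precision.

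### 3.4 Advantages

First, the bound depends only on $T$ and on the performance of the individual weak rankers. It tends to 1 whenever their edges stay above a positive number, which the algorithm need not know.

Second, the bound is uniform over all lists. A query may have any number of documents, relevant documents, and grades. The model is not told how many documents are relevant.

Third, the proof uses (E1) only for the final accuracy and (E2) only for the edges, so two different measures may play these roles. For example, Precision@$k$ divided by its best attainable value satisfies (E1), by the argument for NDCG in Appendix A. It can therefore be boosted from edges in MAP or NDCG.

### 3.5 Differences from AdaRank

AdaRank weights whole lists and adds the weak rankers' scores. SieveRank weights sub-lists and combines positions. Theorem 1 is thus a statement about a new algorithm, and Section 4 shows that it cannot hold for AdaRank itself. Also, (1) is stated for any measure with values in $[-1,1]$, while Theorem 1 requires admissibility.

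### 3.6 Construction of Weak Ranker

The term $\bar D$ in (2) does not depend on the ranker. Maximizing the edge is therefore the same as maximizing the weighted value of $E$, and the weak learner of [19], which picks the best single feature, can be applied to the probes unchanged.

Suppose that some random choice among the available rankers beats a random ordering by $\gamma$, in expectation, on every probe. Then the best ranker has edge at least $\gamma$ in every round. This condition is stronger than an advantage on pairs alone, since it also concerns long probes. Theorem 2(b) shows that long probes are needed.

## 4. OPTIMALITY RESULTS

In this section a *booster* is any procedure that adaptively submits $T$ distributions on probes and then outputs a rule for ranking a query from the scores that $h_1,\dots,h_T$ give to its documents. The rule may be randomized and may depend on the whole training set.

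**THEOREM 2.** *Let $E$ satisfy (E2), let $\gamma\in(0,1/18]$ be rational, and let $T\ge1$. In each case below there are a training set and a weak learner, all of whose edges are at least $\gamma$, for which the stated conclusion holds.*

*(a) Every booster has training accuracy at most $1-\frac1{12}(1-36\gamma^2)^T$.*

*(b) Let $2\le v\le1/(9\gamma)$ and $n\ge2$. On lists of length $n$, a booster whose probes have at most $v$ documents reaches accuracy $5/6$ only if*
$$T\ge\frac{\ln(n/4)}{162\,v^2\gamma^2}.$$

*(c) A booster that submits only whole lists has accuracy below $5/6$.*

*(d) A booster that ranks by a linear combination $\sum_t\alpha_th_t$ has accuracy below $8/9$.*

Part (a), which adapts the argument of Freund [8], shows that the exponent in Theorem 1 is optimal up to a constant factor. Part (b) with $v=2$ separates SieveRank from every pair-wise booster, by a factor that grows without bound in the list length. Parts (c) and (d) show that each of our two departures from AdaRank is necessary.

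## 5. CONCLUSION AND FUTURE WORK

We have shown that MAP, NDCG, MRR, and WTA can be boosted from edge $\gamma$ to training accuracy $1-\eta$ in $O(\gamma^{-2}\log(1/\eta))$ rounds for lists of any length, and that this order is optimal. The results are theoretical. We have not tried to make the constants small, and we report no experiments.

It remains open whether $\gamma^2T$ can be replaced by $\sum_t\gamma_t^2$ when the edges are positive but vary. Other directions are the accuracy on unseen queries and a practical version of the Sieve phase.

## APPENDIX

### A. Proof of Lemma 1

Property (E2) holds with $D(p)=1/p$ for average precision and reciprocal rank, and with $D(p)=\mathbf 1[p\le k]/\log_2(1+p)$ for NDCG@$k$, where $k=\infty$ is allowed. For binary labels WTA equals NDCG@1, and reciprocal rank is at least WTA. It remains to prove (E1) for NDCG and average precision.

Consider NDCG on a list of length $n$. Put $d_p=D(p)-D(p+1)$ for $p<n$ and $d_n=D(n)$. Write the gain as $2^y-1=\sum_{g\ge1}2^{g-1}\mathbf 1[y\ge g]$. Let $N_g$ be the number of documents of grade at least $g$, and restrict $g$ to values with $N_g\ge1$. Then

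$$\mathrm{DCG}(\pi)=\sum_{p,g}d_p2^{g-1}\,\#\{\text{documents of grade}\ge g\text{ in the first }p\text{ positions}\}.$$

With $j=j(p,g)=\min(p,N_g)$, the ideal value is $Z=\sum_{p,g}d_p2^{g-1}j$. Since $j\le p$ and every $j$-good document has grade at least $g$, the count in the display is at least $j(1-\Delta_\pi(j))$. Hence

$$1-\mathrm{NDCG}\le\sum_{p,g}\frac{d_p2^{g-1}j}{Z}\,\Delta_\pi(j),$$

which is a convex combination of deficits.

For average precision, let there be $R$ relevant documents, and let $\xi_p\in\{0,1\}$ be the label at position $p$. For $p\le R$ the precision at $p$ is $1-\Delta_\pi(p)$. Therefore

$$\mathrm{AP}\ge\frac1R\sum_{p\le R}\xi_p(1-\Delta_\pi(p))\ge1-\Delta_\pi(R)-\frac1R\sum_{p\le R}\Delta_\pi(p).$$

This is (E1), with half of $\nu_{\mathbf y}$ on $R$ and half spread uniformly over $1,\dots,R$. □

### B. Proof of Theorem 1

Lemmas 2–5 concern one run, with $L\ge16$ and $\theta\le1/4$, during which all edges are at least $\theta$. All implied constants are absolute.

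**LEMMA 2.** *Cover drops weight at most $\eta$ and produces a ranking of stretch $M$, where $\log_2M=O(1/\theta+\log L)$.*

PROOF. In each round the expected value of $D$ at the position of $a_{ij}$ in its probe is at least $\theta$. We have $D\le1$, and $D(p)\le\theta/2$ for $p>K$. So the position is at most $K$ with probability at least $\theta/2$. The weight left uncovered is thus at most $(1-\theta/2)^{T_1}\le\eta$.

Fix a query $i$ and a live token $(i,j)$. Let $A$ be the set of $j$-good documents whose best position is at most $K+j$. At most $(T_1+1)(K+j)\le Mj$ documents have such a best position, so $A$ lies in the first $Mj$ positions of $r$.

We claim that $|A|$ is at least the number of live tokens $(i,j')$ with $j'\le j$. This is clear if $a_{ij'}\in A$ for all of them. Otherwise one of them is covered by a ranking in which $a_{ij'}$ comes after position $K+j$. Fewer than $K$ of the first $K+j$ documents of that ranking have grade below $g_{j'}$. Since $g_{j'}\ge g_j$, we get $|A|\ge j$, and the claim follows.

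Hence a document of $A$ is still unoccupied when token $(i,j)$ is placed. The estimate of $M$ follows from its definition. □

**LEMMA 3.** *Step 2 of a pass takes $O(\ell/\theta+1/(\theta^2\ell))$ rounds. It shortlists at most $u^3$ documents per group and drops weight at most $2/u$.*

PROOF. Note that $\ell\ge L\ge16$. Both $F_1$ and $F_2$ take values in $[0,1]$. By (E2), $F_2(p)=0$ for $p\ge\sqrt u$, so $\bar F_2\le u^{-1/2}\le\ell^{-2}$. With either choice of $F$ we therefore have $-b\le z_d\le1$ and $b\le1$.

Since $D=\tau F_1+F_2$, we have $\tau\varepsilon_1+\varepsilon_2\ge\theta$. If $F_1$ is chosen, then $\theta\ell/4\le\varepsilon\le1$, and $\varepsilon^2/(\varepsilon+2b)\ge\theta^2\ell^2/48$. If $F_2$ is chosen, then $\varepsilon\ge\theta/2$, and

$$\frac{\varepsilon^2}{\varepsilon+2b}\ge\min\Big(\frac\varepsilon2,\frac{\varepsilon^2}{4b}\Big)\ge\min\Big(\frac\theta4,\frac{\theta^2\ell^2}{16}\Big).$$

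In both cases $0<\alpha\le1/4$ and

$$\frac{\varepsilon^2}{\varepsilon+2b}\ge\frac\kappa{48},\qquad\text{where }\kappa=\min(\theta,\theta^2\ell^2). \tag{3}$$

The documents of $S$ occupy each of the positions $1,\dots,u$ once. Hence

$$\sum_dx_dz_d=\mathbb E\sum_{d\in S}\big(F(\text{position of }d\text{ in }S)-\bar F\big)=0.$$

The numbers $x'_d$ are therefore positive and sum to $u$. The sum $\sum_d\min(1,\rho x'_d)$ is continuous in $\rho$, is at most $u$ at $\rho=1$, and exceeds $u$ for large $\rho$. So the update is well defined.

Let $\psi(x)=x+1/x$ and $\Phi=\sum\omega\,\psi(x_a)$, summed over active tokens. The function $\psi$ decreases on $(0,1]$ and is smallest at 1, so $\psi(\min(1,\rho x'_a))\le\psi(x'_a)$. Using $1/x_a\le w+1$ and $1+\alpha z_a\ge1/2$, we get

$$\psi(x'_a)-\psi(x_a)=-w\alpha z_a+\frac{\alpha^2z_a^2}{x_a(1+\alpha z_a)}\le-w\alpha z_a+2(w+1)\alpha^2z_a^2.$$

By the choice of the submitted distribution, $\sum\omega wz_a=\varepsilon W$. Also $z_a^2\le|z_a|\le z_a+2b$ and $\sum\omega z_a^2\le1$. The change of $\Phi$ in one round is thus at most

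$$-\alpha\varepsilon W+2\alpha^2(\varepsilon+2b)W+2\alpha^2=-\frac{\alpha\varepsilon W}2+2\alpha^2.$$

Since $W\ge u\ge1/b$, we have $2\alpha^2\le\alpha\varepsilon/(4b)\le\alpha\varepsilon W/4$. By (3), $\Phi$ decreases by at least $\alpha\varepsilon W/4\ge\kappa W/768$.

Whenever a round is performed, $1\le W\le\Phi\le W+2\le2W$. Each round therefore multiplies $\Phi$ by at most $1-\kappa/1536$. Initially $\Phi\le1+u^3$, so there are $O(\ell/\kappa)$ rounds, as claimed.

At the end, $\sum\omega/x_a\le W+1\le2u$. By Markov's inequality, the active tokens with $x_a<u^{-2}$ have weight at most $2/u$. Finally, $\sum_dx_d=u$ implies that at most $u^3$ documents of a group have $x_d\ge u^{-2}$. □

**LEMMA 4.** *Sieve takes $O(L/\theta^2)$ rounds, drops weight at most $12\eta$, and ends with stretch at most $\eta^{-12}$.*

PROOF. Consider one pass that starts with stretch $M$. By the choice of $\ell$, $M\ge u^{12}$.

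We first show that each shuffle is accepted with probability at least $1/2$. A token sits on a leader with probability at most $1/s\le1/u$. If token $(i,j)$ is not near, its block has size $N>Mj/(2u)\ge u^{11}j/2\ge s$, so the block is divided into groups. Let $G$ be the number of $j$-good documents in that block.

- If the token is sparse, its group holds another $j$-good document with probability at most $G(s-1)/(N-1)\le Gs/N\le1/u$.
- If the token is dense, the number of $j$-good leaders is hypergeometric, with mean $\mu=G/s>N/u^9>u^2j/2$ and variance at most $\mu$. Since $j\le\mu/2$, Chebyshev's inequality shows that this number is below $j$ with probability at most $4/\mu\le1/u$.

The expected dropped weight is at most $2/u$, and Markov's inequality gives the claim. Together with Lemma 3, the pass drops weight at most $6/u$.

Next we check the new stretch. After Step 1 no live token sits on a leader. A live dense token $(i,j)$ has at least $j$ suitable leaders, and at most $j-1$ tokens of its query move before it. All moves are therefore possible, and the tokens stay on distinct documents.

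A near token has new position at most $2Mj/u$. Any other live token sits on a leader or a shortlisted document from a block of size $N\le Mj$. That block and the earlier ones contain at most $2N/s$ groups, and each group contributes at most $u^3+1$ documents to the second list of Step 3. The token's document is thus among the first $4Mj/u$ entries of that list, and its new position is at most $8Mj/u$. The new stretch is $8M/u$, as required.

Now consider all passes, and put $\lambda=\log_2M$. A pass occurs only when $\lambda\ge12L\ge192$, and it lowers $\lambda$ by $\ell-3\ge\max(13,\lambda/16)$. The successive values of $\ell$ are therefore distinct integers, each at least $L$. The total dropped weight is at most $\sum_{\ell\ge L}6\cdot2^{-\ell}=12\eta$.

Since $\lambda$ decreases geometrically and $\ell=\Theta(\lambda)$, Lemma 2 gives $\sum\ell=O(1/\theta+\log L)$, and we also have $\sum1/\ell=O(1)$. Lemma 3 now bounds the number of rounds by $O(1/\theta^2+(\log L)/\theta)$. □

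**LEMMA 5.** *The model produced by Order has training accuracy at least $1-32\eta$.*

PROOF. On pairs, the edge equals $(1-D(2))(\Pr[\text{correct}]-\frac12)$. Each weak ranker is thus correct with probability at least $\frac12+\theta$. As in the analysis of AdaBoost [10], each round multiplies the total unnormalized weight by at most

$$\Big(\frac12+\theta\Big)\sqrt{\frac{1-2\theta}{1+2\theta}}+\Big(\frac12-\theta\Big)\sqrt{\frac{1+2\theta}{1-2\theta}}=\sqrt{1-4\theta^2}\le e^{-2\theta^2}.$$

Call a pair with different grades *wrong* if its better document does not defeat the other. The initial total mass is at most 1, and the final weight of a wrong pair is at least its mass. So the wrong pairs have mass at most $e^{-28L}\le\eta^3/(4M^2)$.

Let $X_{ij}$ be the number of wrong pairs of $q_i$ in the first $Mj$ positions of $r$. We have shown that $\sum_{i,j}\nu(i,j)X_{ij}/j^2\le\eta^3/4$. Outside a set of $\nu$-measure at most $\eta$, it follows that

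$$X_{ij}\le\eta^2j^2/4. \tag{4}$$

Fix $(i,j)$ satisfying (4), and say "good" for $j$-good. For $p\le j$, the window at position $p$ is non-empty and lies in the first $Mj$ positions of $r$. Let $G_p$ be the number of good documents in it.

Suppose that $G_p\ge\eta j$ and that the document $d$ placed at $p$ is not good. Within the window, the good documents suffer on average at most

$$\frac{G_p-1}2+\frac{X_{ij}}{G_p}\le\frac{3G_p}4$$

defeats. By its choice, $d$ suffers no more than this. So at least $G_p/4\ge\eta j/4$ good documents fail to defeat $d$, and $d$ is the worse document in that many wrong pairs. By (4), this situation arises at no more than $\eta j$ positions $p\le j$.

Let $p^*$ be the last $p\le j$ with $G_p<\eta j$, or 0 if there is none. Let $\Lambda(p)$ count the live tokens $(i,j')$ with $j'\le p$. The $\Lambda(p^*)$ tokens sit on distinct good documents in the first $Mp^*$ positions of $r$. All but at most $\eta j$ of these documents were placed before position $p^*$. Of the positions $p^*+1,\dots,j$, all but at most $\eta j$ receive good documents. The first $j$ positions therefore hold at least

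$$\Lambda(p^*)+(j-p^*)-2\eta j\ \ge\ \Lambda(j)-2\eta j$$

good documents. That is, $\Delta(j)\le(j-\Lambda(j))/j+2\eta$.

By the definition of $\omega$, the $\nu$-average of $(j-\Lambda(j))/j$ over all $(i,j)$ equals the dropped weight. By Lemmas 2 and 4 this is at most $13\eta$. Adding $\eta$ for the pairs $(i,j)$ that violate (4), the $\nu$-average of the deficit is at most $16\eta$. Property (E1) completes the proof. □

PROOF OF THEOREM 1. By Lemma 4 and the values of $T_1$ and $T_3$, there is an absolute constant $C$ such that a run with parameters $(L,\theta)$ uses at most $CL/\theta^2$ rounds. This includes abandoned and interrupted runs, since only the last round of a run can have an edge below $\theta$.

By Lemma 5, a completed run has accuracy at least $1-32\cdot2^{-L}$. The training accuracy takes finitely many values, so only finitely many runs are completed before the algorithm stops.

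We may assume that $\gamma>0$ and that the final accuracy is below 1. The guess is halved only when it exceeds some $\gamma_t\ge\gamma$. Since $\gamma\le1$, we always have $\theta\ge\gamma/4$. The runs with a given $L$ use distinct powers of two as guesses, so together they take at most $\frac43\cdot16\,CL/\gamma^2\le22\,CL/\gamma^2$ rounds.

Let $L$ be the parameter of the run that is interrupted. Summing over $16,32,\dots,L$ gives $T\le44\,CL/\gamma^2$. If $L>16$, the output comes from a completed run with parameter $L/2$, and its accuracy is at least $1-32\cdot2^{-L/2}$. If $L=16$, its accuracy is at least $0=1-256\cdot2^{-L/2}$. In both cases the accuracy is at least

$$1-256\cdot2^{-\gamma^2T/(88C)}.\qquad\square$$

### C. Proof of Theorem 2

Every list below has exactly one relevant document, so whole lists are probes. By (E2), a ranking that does not put this document first loses at least $1-D(2)>1/3$.

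**A common construction.** Let $J$ be a set of document indices. For each $a\in J$, let $V_a$ be a distribution on rankings with rational probabilities, and let $B$ be a common denominator of all these probabilities. Suppose that, when $a$ is the relevant document, a ranking drawn from $V_a$ has expected edge at least $\gamma$ on every probe the booster may submit.

For each $a\in J$, take $B^T$ queries whose relevant document is $a$. Give all documents distinct feature vectors. In round $t$, classify the queries by $a$ and by the rankings they have received so far. By induction, each class has size divisible by $B^{T-t+1}$. Within each class, hand out rankings in exactly the proportions $V_a$.

If this is done uniformly at random, each query's ranking has law $V_a$, so the expected edge under $P_t$ is at least $\gamma$. The weak learner picks an assignment with edge at least $\gamma$ and returns the negated positions as scores.

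After $T$ rounds, the empirical law of $(a,\pi_1,\dots,\pi_T)$ over the training set is exactly as follows: $a$ is uniform on $J$, and given $a$ the rankings are independent with law $V_a$. The training accuracy of any rule equals its expected accuracy under this law.

**Part (b).** Let $J=\{1,\dots,n\}$ and $\beta=9v\gamma\le1$. Give the documents independent scores in $[0,1]$, uniform for the irrelevant ones and with density $1+\beta(2x-1)$ for $a$. Let $V_a$ be the law of the resulting ranking.

The $p$-th largest of $k$ uniform variables has mean $(k+1-p)/(k+1)$. So in a probe of length $k$, document $a$ has position $p$ with probability

$$\frac1k\Big(1+\beta\,\frac{k+1-2p}{k+1}\Big).$$

Pair the terms $p$ and $k+1-p$, and use that $D$ is non-increasing. For $2\le k\le v$ the expected edge is

$$\frac{\beta}{k(k+1)}\sum_{p=1}^kD(p)(k+1-2p)\ \ge\ \frac{\beta(k-1)(1-D(k))}{k(k+1)}\ \ge\ \frac\beta{9k}\ \ge\ \gamma.$$

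In the same way, $V_a(\pi)=\frac1{n!}\big(1+\beta\frac{n+1-2\pi(a)}{n+1}\big)$, which is rational. Its Kullback–Leibler divergence from the uniform law is at most the $\chi^2$-divergence, which is at most $\beta^2$. The mutual information $I$ between $a$ and $(\pi_1,\dots,\pi_T)$ is therefore at most $T\beta^2$.

By Fano's inequality [7], any guess of $a$ is correct with probability at most $(I+\ln2)/\ln n$. Accuracy $5/6$ requires $a$ to be ranked first with probability at least $1/2$. Hence $T\beta^2\ge\frac12\ln(n/4)$, which is the stated bound.

**Part (a).** Use the same construction with $n=v=2$. Each weak ranking is then correct with probability $\frac12+3\gamma$. Let $V$ and $V'$ be the laws of $(\pi_1,\dots,\pi_T)$ for the two values of $a$. By the Cauchy–Schwarz inequality, every rule errs with probability at least

$$\frac12\sum\min(V,V')\ \ge\ \frac14\Big(\sum\sqrt{VV'}\Big)^2=\frac14(1-36\gamma^2)^T.$$

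Each error costs more than $1/3$.

**Part (c).** Take $n=3$ and $J=\{1,2\}$. Let $V_1=V_2$ be uniform on the two rankings that put document 3 last. On whole lists the expected edge is

$$\frac{1+D(2)}2-\bar D_3=\frac{1+D(2)-2D(3)}6\ge\frac{1-D(2)}6>\frac1{18}.$$

The rankings are independent of $a$, so no rule has accuracy above $(1+D(2))/2<5/6$.

**Part (d).** Take three queries with two documents each, and give the irrelevant document the index that wins ties. Take three weak rankers. For the $k$-th ranker, the score of the relevant document minus that of the irrelevant one is $-2$ on query $k$ and $+1$ on the other two queries.

Under any distribution, one of these rankers is correct with probability at least $2/3$. Its edge is at least $(1-D(2))/6>1/18$. For any linear combination of the rankers, the three score differences sum to zero, so at least one query is ranked incorrectly. The accuracy is at most $1-(1-D(2))/3<8/9$. □
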